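# Almost Global Convergence and False Lock of the Equivariant Observer for Second Order Kinematics on SO(N), SE(N) and SL(N)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the basin of attraction of the observer of Ng, van Goor, Hamel and Mahony for second order kinematics with measured configuration. We treat the groups SO(N), SE(N) and SL(N), N ≥ 2, in their standard matrix forms. On each of them, the cost that drives the observer has no local minimum other than the identity. We show that the observer converges from almost every initial condition, along every motion with bounded configuration and velocity, exactly when the group is SO(2), SO(3), SO(4), SE(2) or SL(2). This classification is the same for all positive gains. On every remaining group, including SE(3) and SL(3), and for each choice of gains, we construct a smooth periodic motion that holds an open set of solutions near a manifold of saddle points forever. On SE(3) with sufficiently small damping gain, an explicit steady spin with zero input has the same effect.

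## 1 Introduction

Gradient observers on Lie groups are valued for their large basins of attraction. For first order kinematics, Lageman *et al.* [2] proved convergence from generic initial conditions for an invariant Morse–Bott cost with a single local minimum. When a velocity or a velocity bias must also be estimated, the error dynamics on a non-abelian group depend on the motion [4]. Mahony *et al.* [3] obtained almost global convergence on SO(3) under an asymptotic independence assumption on the input. The corresponding results of Khosravian *et al.* [4] on general groups and of Hua *et al.* [5] on SE(3) are local. Global convergence has been achieved by changing the observer, through hybrid resets [6] or by leaving the group [7].

Ng *et al.* [1] lifted second order kinematics to the symmetry group $\mathbf G\ltimes\mathfrak g$ and designed an observer from the cost $\frac12|E-I|^2$. They proved local asymptotic stability and remarked that the basin tends to be almost global in practice. The expectation is reasonable. The observer has a global Lyapunov function, and on the classical groups every undesired critical point of the cost has a direction of negative curvature. However, these critical points form manifolds, and a velocity error can carry the configuration error along such a manifold without dissipation. This raises the question: *can the motion of the observed system turn a manifold of saddles into a trap?*

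In this paper we answer the question for the three families of groups that supply the applications listed in [1]. We call the trapping of an open set of solutions *false lock*. For all positive gains the outcome is as follows.

| Family | Almost global along every bounded motion | False lock along some periodic motion |
|---|---|---|
| SO(N) | N = 2, 3, 4 | N ≥ 5 |
| SE(N) | N = 2 | N ≥ 3 |
| SL(N) | N = 2 | N ≥ 3 |

Thus the expectation is correct for attitude and for the planar hovercraft of [1]. It fails for pose and for homographies, and no tuning repairs it. The motions that we construct are special and depend on the gains. To our knowledge, false lock has not previously been exhibited for an observer of this form whose cost has only one local minimum.

The mechanism is related to vibrational stabilisation, where the trace of a matrix decides whether oscillation can stabilise it [8, 9]. Here the oscillation cannot be applied freely, since it must be generated by an exact solution of the error system. We also borrow the cone enlargement technique of Jurdjevic and Kupka [10], and a volume argument in the spirit of Rantzer [11].

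Sections 2 and 3 describe the cost and the error system. Section 4 proves almost global convergence. Section 5 reduces false lock to a question about a matrix semigroup, which Section 6 answers. Section 7 treats a steadily spinning body, and Section 8 concludes. The appendix contains a trapping lemma.

## 2 Preliminaries and Notation

Let $\mathbf G$ be SO(N), SE(N) or SL(N), with Lie algebra $\mathfrak g$. An element $(R,p)$ of SE(N) is realised as the matrix $\left(\begin{smallmatrix}R&p\\0&1\end{smallmatrix}\right)$. Norms, adjoints and the projection $\mathbb P$ onto $\mathfrak g$ refer to $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. We write $J_{ij}=e_ie_j^\top-e_je_i^\top$.

Define the cost and its right trivialised gradient by
$$f(E)=\tfrac12|E-I|^2,\qquad \gamma(E)=\mathbb P\big((E-I)E^\top\big).$$
The function $f$ is proper on $\mathbf G$. At a critical point, the Hessian $H_E\xi=\frac{d}{dt}\gamma(e^{t\xi}E)|_{t=0}$ is symmetric, and
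$$\langle H_E\xi,\xi\rangle=|\xi E|^2+\langle \xi^2,(E-I)E^\top\rangle. \tag{1}$$
Conjugation by $g\in\mathrm O(N)$ preserves $\mathbf G$ and $f$. Hence $H_{gEg^\top}=\operatorname{Ad}_gH_E\operatorname{Ad}_g^\top$.

**Lemma 2.1.** *Every critical point is conjugate under* SO(N) *to a matrix $E=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, with zero translation in the case of* SE(N)*. At such a point $\langle H_EJ_{ij},J_{ij}\rangle=\lambda_i+\lambda_j$. If $E\ne I$, at least two of the $\lambda_i$ are negative, so $H_E$ has a negative eigenvalue.*

*Proof.* On SO(N) one has $\gamma(R)=\frac12(R-R^\top)$. On SE(N) one has $\gamma(R,p)=(\frac12(R-R^\top),p)$. In both cases the critical points are the symmetric rotations.

On SL(N), criticality means $(E-I)E^\top=\mu I$ for some scalar $\mu$. Equivalently, $E$ is symmetric and $E^2-E=\mu I$. Its eigenvalues therefore lie in a set $\{\alpha,1-\alpha\}$. If all of them are positive, then $E$ is scalar or has determinant less than one, which forces $E=I$.

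In all cases, $\det E=1$ makes the number of negative eigenvalues even. The Hessian formula follows from (1). ∎

On SO(N) and SE(N), differentiating $\gamma$ gives the more precise statement
$$H_EJ_{ij}=\tfrac12(\lambda_i+\lambda_j)J_{ij},\qquad H_E(0,x)=(0,x), \tag{2}$$
where the second identity concerns translations in SE(N).

## 3 Problem Formulation

The system of [1] is $\dot P=P(V+U_1)$, $\dot V=U_2$, where $P$, $U_1$ and $U_2$ are known. The physical case has virtual input $U_1=0$. Fix any origin $(P^\circ,V^\circ)$ and put $A=(P^\circ)^{-1}P$.

The observer state is $(\hat A,\hat a)\in\mathbf G\ltimes\mathfrak g$. We use the equivalent coordinates $\hat A$ and $\hat V=\operatorname{Ad}_{\hat A^{-1}}(V^\circ-\hat a)$, and set $E=\hat AA^{-1}$. Substituting the innovations of [1], with gains $k_1,k_2>0$, gives
$$\dot{\hat A}=\hat A(\hat V+U_1)-k_1\gamma(E)\hat A,\qquad \dot{\hat V}=U_2-k_2\operatorname{Ad}_{\hat A}^\top\gamma(E).$$
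With $v=\hat V-V$, the error system is
$$\dot E=E\operatorname{Ad}_Av-k_1\gamma(E)E,\qquad \dot v=-k_2\operatorname{Ad}_{EA}^\top\gamma(E). \tag{3}$$
Its Lyapunov function satisfies
$$\mathcal L=f(E)+\frac{|v|^2}{2k_2},\qquad \dot{\mathcal L}=-k_1|\gamma(E)|^2. \tag{4}$$
In particular, all solutions are bounded and exist for all $t\ge0$.

A *motion* is a smooth curve $A(t)$. Every motion arises with $U_1=0$, by taking $V=A^{-1}\dot A$ and $U_2=\dot V$. A motion is *bounded* if $A$, $A^{-1}$ and $\dot A$ are bounded. It produces *false lock* if, for a nonempty open set of initial errors, $E(t)$ and $v(t)$ stay bounded away from $I$ and $0$ respectively.

Suppose that a solution of (3) lies in the critical set of $f$. Writing variations as $\delta E=\xi E$ and $\delta v=w$, the linearisation along it is
$$\dot\xi=-k_1H_E\xi+\operatorname{Ad}_{\hat A}w,\qquad \dot w=-k_2\operatorname{Ad}_{\hat A}^\top H_E\xi. \tag{5}$$

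**Remark 3.1.** If $U_2=0$, then $-V$ is a constant bias in the velocity measurement $U_1$. System (3) is then the error system of the gradient-like bias observer of [4] for the cost $f$. The classification applies to that observer too.

## 4 Almost Global Convergence

**Lemma 4.1.** *Along a bounded motion, $\gamma(E(t))\to0$. If $E(t)$ converges, then $v(t)\to0$.*

*Proof.* By (4), $|\gamma(E)|^2$ is integrable. Its derivative is bounded, so Barbalat's lemma gives the first claim. Since $\ddot E$ is bounded, convergence of $E$ implies $\dot E\to0$. Then (3) gives $\operatorname{Ad}_Av\to0$. ∎

By Lemma 2.1, $I$ is an isolated critical point. Hence either a solution tends to $(I,0)$, or $E(t)$ approaches the set of the other critical points. We call solutions of the second kind *bad*.

**Proposition 4.2.** *Let $\mathbf G$ be* SO(2), SO(3), SO(4), SE(2) *or* SL(2)*. For all gains and every bounded motion, the bad initial conditions have measure zero.*

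*Proof.* **The groups SO(N), N ≤ 4.** Use the product of Haar and Lebesgue measure. The left invariant field $E\operatorname{Ad}_Av$ is divergence free, and $\dot v$ does not depend on $v$. Since $f=N-\operatorname{tr}E$, the divergence of (3) is
$$-k_1\Delta f=-k_1\tfrac{N-1}{2}\operatorname{tr}E.$$
On a bad solution, $E(t)$ eventually has a rotation angle $\theta$ with $\cos\theta<0$. Then
$$\operatorname{tr}E\le2\cos\theta+N-2\le 2(1+\cos\theta)\le2\sin^2\theta\le|\gamma(E)|^2 .$$
By (4), the Jacobian determinant of the flow $\varphi_t$ is therefore bounded away from zero along each bad solution.

Let $B_m$ be the set of bad initial conditions with $\mathcal L\le m$ and Jacobian at least $1/m$ for all $t\geq0$. Put $\mathcal N_\epsilon=\{\mathcal L\le m,\ |\gamma|\le\epsilon\}$. Changing variables gives
$$\operatorname{vol}\{z\in B_m:\varphi_t(z)\in\mathcal N_\epsilon\}\le m\operatorname{vol}\mathcal N_\epsilon .$$
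Lemma 4.1 and Fatou's lemma give $\operatorname{vol}B_m\le m\operatorname{vol}\mathcal N_\epsilon$. The critical set is null, so the right side tends to zero with $\epsilon$. The sets $B_m$ exhaust the bad initial conditions.

**The groups SE(2) and SL(2).** There is one other critical point $F$, the half turn. Bad solutions therefore tend to $(F,0)$. By (1) and (2), the eigenvalues of $H=H_F$ are $-1,1,1$ on SE(2) and $-1,3,3$ on SL(2).

Use coordinates $z=(\xi,v)$ with $E=e^\xi F$, and set $Q(z)=\langle H\xi,\xi\rangle+|v|^2/k_2$. Along the linearisation (5) one has $\dot Q=-2k_1|H\xi|^2$. Thus, for some $c>0$,
$$\dot Q-k_1Q=-k_1\langle(2H^2+H)\xi,\xi\rangle-\tfrac{k_1}{k_2}|v|^2\le-c|z|^2 .$$
On a small closed ball about $0$, the nonlinear remainder has a small Lipschitz constant, uniformly in $t$. The difference $\delta$ of two solutions that stay in this ball for $t\ge T$ therefore satisfies $\frac d{dt}Q(\delta)\le k_1Q(\delta)$. Since $\delta$ is bounded, $Q(\delta(T))\ge0$.

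The states at time $T$ of such solutions thus form a closed set that meets each line in a fixed $Q$-negative direction at most once. This set is null by Fubini's theorem. Pull it back by $\varphi_T$ and take the union over integers $T$. ∎

## 5 Motions Along the Critical Set

From now on $N\ge3$. Rescaling time and $v$ allows us to assume $k_2=1$, with $k_1>0$ arbitrary.

### 5.1 Locked solutions

Let $\kappa=\operatorname{diag}(-1,-1,1,\dots,1)$. On SO(N) and SE(N), put $F=\kappa$. On SL(N), put
$$F=\operatorname{diag}(\alpha,\alpha,\beta,\dots,\beta),\qquad \beta=1-\alpha,\qquad \alpha^2\beta^{N-2}=1,\qquad -1<\alpha<0 .$$
Such an $\alpha$ exists by continuity. In each case $F$ is critical and commutes with $K_0=\mathrm{SO}(2)\times\mathrm{SO}(N-2)$, which contains $\kappa$. Define
$$H=H_F,\qquad \eta=J_{23},\qquad v_0=\eta-\operatorname{Ad}_F\eta .$$
The vector $v_0F$ is tangent to the SO(N)-conjugacy class of $F$, so $Hv_0=0$. Let $Z$ be the identity component of $\{u\in\mathbf G:\operatorname{Ad}_uv_0=v_0\}$.

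A *control* is a curve $(c(\tau),u(\tau))$ in $K_0\times Z$. It determines a curve $h$ in SO(N) by
$$h'=h\operatorname{Ad}_c\eta,\qquad h(0)=I. \tag{6}$$

**Lemma 5.1.** *Given a smooth control and $s>0$, put $g=hc$, $E=hFh^\top$ and $\hat A=gu$, all evaluated at $\tau=st$. Then $(E,sv_0)$ solves (3) for the motion $A=E^{-1}\hat A$. The linearisation along this solution preserves $\ker d\mathcal L=\mathcal V:=\mathfrak g\oplus v_0^\perp$. On $\mathcal V$ it has the coefficient matrix*
$$\mathcal A(g,u)=\begin{pmatrix}-k_1\operatorname{Ad}_gH\operatorname{Ad}_g^\top&\operatorname{Ad}_{gu}\\-\operatorname{Ad}_u^\top H\operatorname{Ad}_g^\top&0\end{pmatrix}.$$

*Proof.* One has $\gamma(E)=0$. Since $c$ commutes with $F$,
$$\dot EE^{-1}=s\operatorname{Ad}_{hc}(\eta-\operatorname{Ad}_F\eta)=\operatorname{Ad}_{\hat A}(sv_0).$$
This proves the first claim. The matrix is that of (5). Finally, $H\operatorname{Ad}_uv_0=0$ gives $\dot w\perp v_0$. ∎

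The matrix $\mathcal A$ does not contain $s$. Increasing the velocity error makes the coefficients oscillate faster without making them larger.

### 5.2 Averaging

A *loop* is a piecewise constant control on an interval $[0,\ell]$ with $h(\ell)=I$. Its *mean* is $\ell^{-1}\int_0^\ell\mathcal A(hc,u)\,d\tau$. Let $\mathcal M$ be the closure of the set of means. It is convex, since loops can be repeated and concatenated. Let $\mathcal S$ be the closed semigroup of operators on $\mathcal V$ generated by $e^{tX}$, for $X\in\mathcal M$ and $t\ge0$.

**Lemma 5.2.** *For all $g\in\mathrm{SO}(N)$ and $u,u'\in Z$, the set $\mathcal M$ contains*
$$\mathcal B(g,u,u')=\tfrac12\big(\mathcal A(g,u)+\mathcal A(g\kappa,u')\big).$$

*Proof.* The set $\operatorname{Ad}_{K_0}\eta$ is symmetric because $\operatorname{Ad}_\kappa\eta=-\eta$. It contains the $J_{ij}$ with $i\le2<j$, which generate $\mathfrak{so}(N)$. Piecewise constant controls can therefore steer (6) from $I$ to $g$ and back.

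Between these two transfers, alternate the values $(I,u)$ and $(\kappa,u')$ for equal short times. Each pair of steps returns $h$ to $g$. Let the total time of alternation tend to infinity and the step length tend to zero. ∎

**Lemma 5.3.** *If $\mathcal S$ contains an operator of spectral radius less than one, then some smooth periodic motion produces false lock.*

*Proof.* By continuity of the spectral radius, some product $\Phi=e^{t_mX_m}\cdots e^{t_1X_1}$ has spectral radius less than one, where $X_j$ is the mean of a loop of length $\ell_j$. One passage through that loop at speed $s$ has transition matrix $I+(\ell_j/s)X_j+O(s^{-2})$. Run the loops in order, repeating the $j$th one $\lfloor st_j/\ell_j\rfloor$ times. The total transition matrix tends to $\Phi$ as $s\to\infty$.

We append one more loop, which will allow smoothing. Choose $g_i$ such that the $\operatorname{Ad}_{g_i}\eta$ form a basis of $\mathfrak{so}(N)$. For each $i$, steer to $g_i$, use $c=I$ for time $1+r_i$, use $c=\kappa$ for time $1$, and undo the steering. The endpoint is $\prod_ig_ie^{r_i\eta}g_i^{-1}$, which is a local diffeomorphism in $r$ at $r=0$. This loop changes the transition matrix by $O(1/s)$. Fix $s$ so large that the spectral radius is still less than one.

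Extend the control periodically. At each jump, insert a smooth path in the connected manifold $K_0\times Z$, constant near its ends and traversed in time $\delta$. The endpoint of (6) over one period depends smoothly on $(\delta,r)$, including at $\delta=0$. The implicit function theorem gives $r(\delta)\to0$ for which this endpoint is $I$. For small $\delta>0$ we obtain a smooth periodic control with periodic $h$, and the spectral radius remains less than one.

Lemma 5.1 now gives a smooth periodic motion whose period map fixes $(F,sv_0)$. At this point $d\mathcal L\neq0$, and the period map does not increase $\mathcal L$. By Lemma A.1, a nonempty open set of solutions stays as close as desired to the periodic solution for all time. ∎

**Lemma 5.4.** *Suppose that $\mathcal S$ contains an orthogonal projection $\Pi$. Suppose that $X_1,\dots,X_m\in\mathcal M$ satisfy $\Pi X_j\Pi=0$, and that $\sum_j a_j\Pi X_j^2\Pi$ is negative definite on the range of $\Pi$ for some $a_j>0$. Then $\mathcal S$ contains an operator of spectral radius less than one.*

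*Proof.* For small $t>0$, take
$$\prod_j\Pi e^{t\sqrt{a_j}X_j}\Pi=\Pi+\frac{t^2}{2}\sum_ja_j\Pi X_j^2\Pi+O(t^3).\qquad∎$$

## 6 False Lock

### 6.1 Rotations and homographies

**Proposition 6.1.** *On* SO(N) *with $N\ge5$, and on* SL(N) *with $N\ge3$, some smooth periodic motion produces false lock.*

*Proof.* **The configuration error.** Average $\mathcal B(g,I,I)$ over Haar measure on SO(N). Since $\int\operatorname{Ad}_g\,dg=0$, the result is
$$\operatorname{diag}(-k_1\bar H,0)\in\mathcal M,\qquad \bar H=\int\operatorname{Ad}_gH\operatorname{Ad}_g^\top dg .$$
The matrix $F$ commutes with a reflection, so $\bar H$ commutes with the action of O(N). Hence $\bar H$ preserves the skew matrices and is scalar on them. On SL(N), the same holds for the traceless symmetric matrices.

By Lemma 2.1, the trace of $\bar H$ on the skew matrices is $\frac{N-1}2\operatorname{tr}F$. On SO(N) one has $\operatorname{tr}F=N-4>0$. On SL(N) one has $\operatorname{tr}F\ge1+\alpha>0$. Moreover, on SL(N), formula (1) reads
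$$\langle H\xi,\xi\rangle=|\xi F|^2+\mu\operatorname{tr}\xi^2,\qquad\mu=-\alpha\beta>0, \tag{7}$$
which is positive on nonzero symmetric matrices. Thus $\bar H$ is positive definite. Exponentiating and letting $t\to\infty$ shows that $\mathcal S$ contains the projection $\Pi(\xi,w)=(0,w)$.

**The velocity error.** Write $q(\xi)=\langle H\xi,\xi\rangle$. For $X=\mathcal B(I,u,u')$ one has $\Pi X\Pi=0$. Since $H$ commutes with $\operatorname{Ad}_\kappa$, the operator $\Pi X^2\Pi$ is symmetric with quadratic form $-\frac14q_{u,u'}$, where
$$q_{u,u'}(w)=q(\operatorname{Ad}_uw+\operatorname{Ad}_{\kappa u'}w).$$
By Lemmas 5.3 and 5.4, it suffices to find a positive combination of these forms that is positive definite on $v_0^\perp$.

*The case* SO(N). Here $Z=\mathrm{SO}(2)\times\mathrm{SO}(N-2)$ acts on the index sets $\{2,3\}$ and $\{1,4,\dots,N\}$. Correspondingly,
$$v_0^\perp=\mathfrak{so}(N-2)\oplus(\mathbb R^2\otimes\mathbb R^{N-2}).$$
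This space has no nonzero $Z$-fixed vector. Averaging $q_{u,u'}$ over $Z\times Z$ therefore gives $2\int_Zq(\operatorname{Ad}_uw)\,du$.

This form is invariant under $\mathrm{SO}(2)\times\mathrm O(N-2)$, for which the two summands are irreducible and inequivalent. By (2), the traces of $H$ on the summands are $\binom{N-3}2$ and $N-4$. Both are positive, so the average is positive definite. By Carathéodory's theorem, it is a finite convex combination of the $q_{u,u'}$.

*The case* SL(N). Let $\lambda_i$ be the diagonal entries of $F$. By (7),
$$q(w)=\sum_i(\lambda_i^2+\mu)w_{ii}^2+\sum_{i<j}\big(\lambda_j^2w_{ij}^2+\lambda_i^2w_{ji}^2+2\mu w_{ij}w_{ji}\big).$$
Take a positive diagonal $D\in Z$ with $D_{22}=D_{33}$, and with all other ratios of diagonal entries very large or very small. Consider $q_{D,I}+q_{D^{-1},I}$. It is positive definite on the diagonal entries. With $r=D_{ii}/D_{jj}$ and $\epsilon=\kappa_{ii}\kappa_{jj}$, its term for the pair $i<j$ is
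$$\big((r+\epsilon)^2+(r^{-1}+\epsilon)^2\big)(\lambda_j^2w_{ij}^2+\lambda_i^2w_{ji}^2)+4\mu(r+\epsilon)(r^{-1}+\epsilon)w_{ij}w_{ji}.$$
This vanishes for the pair $(2,3)$. It is positive definite for every other pair, because the first coefficient dominates. The sum is thus positive semidefinite, with kernel $\mathfrak n=\operatorname{span}(e_2e_3^\top,e_3e_2^\top)$.

On $\mathfrak n$ one has $q=(\beta w_{23}-\alpha w_{32})^2$, whose kernel is $\mathbb Rv_0$. Also
$$v_0=(1-\alpha/\beta)e_2e_3^\top-(1-\beta/\alpha)e_3e_2^\top ,$$
where both brackets are positive. Hence some $u\in\exp(\mathbb Rv_0)$ has its $\{2,3\}$ block proportional to that of $v_0$. Both $\operatorname{Ad}_u$ and $\operatorname{Ad}_\kappa$ act as $-1$ on $\mathfrak n/\mathbb Rv_0$. So $q_{u,I}=4q$ on $\mathfrak n$, which is positive definite on the line $\mathfrak n\cap v_0^\perp$. Adding a small positive multiple of $q_{u,I}$ to $q_{D,I}+q_{D^{-1},I}$ gives a form that is positive definite on $v_0^\perp$. ∎

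### 6.2 Rigid body motions

On SE(3) the averaged Hessian is negative on rotations, so the preceding argument does not apply. Instead, we use the motion to exchange the unstable attitude directions with the damped position directions.

**Proposition 6.2.** *On* SE(N) *with $N\ge3$, some smooth periodic motion produces false lock.*

*Proof.* Write $\xi=(\zeta,x)$ and $w=(\omega,\nu)$. Here $\zeta\in\mathfrak{so}(N)$, $\omega\in W:=\mathfrak{so}(N)\cap\eta^\perp$ and $x,\nu\in\mathbb R^N$. Let $\zeta_\sigma$ and $\omega_\sigma$ be coordinates in the orthonormal basis $J_\sigma/\sqrt2$, indexed by pairs $\sigma$. Define
$$\mathcal W=\{X:e^{tX}\in\mathcal S\text{ for all }t\ge0\}.$$
By the Lie product formula, $\mathcal W$ is a closed convex cone. It contains $\mathcal M$, and it is invariant under conjugation by any group contained in $\mathcal S$.

**Step 1: $\mathcal S$ contains the group $\Gamma=\mathrm{SO}(W\oplus\mathbb R^N)$ acting on $(\omega,x)$.** If $\eta p=0$, then $(I,p)\in Z$ and $\operatorname{Ad}_{(I,p)}(\omega,\nu)=(\omega,\nu-\omega p)$. As $a\to\infty$, the operator $\frac2a\mathcal B(g,(I,ap),I)$ tends to the generator
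$$\dot x=L\omega,\qquad\dot\omega=-L^\top x,\qquad\text{where } L\omega=-g\omega p .$$
Both signs of $p$ are allowed, so $\mathcal W$ contains the linear span of these generators.

For $N\ge3$, the group SO(N) spans $\mathbb R^{N\times N}$. Every pair other than $\{2,3\}$ contains an index $j$ with $\eta e_j=0$. The span therefore includes the generators for all linear maps $L:W\to\mathbb R^N$. These generate the Lie algebra of $\Gamma$.

**Step 2: $\mathcal S$ can exchange any $\zeta_\sigma$ with a fixed coordinate $\omega_*$ of $\omega$.** Let $g\in\mathrm{SO}(N)$ be a signed permutation. Let $(\rho,\sigma_0)$ be either $(I,12)$ or $(e^{\pi\eta},13)$. In both cases $\operatorname{Ad}_{\kappa\rho}$ fixes $J_{\sigma_0}$.

Average the conjugates of $\mathcal B(g,I,\rho)$ by the diagonal matrices in $\Gamma$ that fix $\omega_{\sigma_0}$. This removes every coupling that involves another coordinate of $(\omega,x)$. With $j=\operatorname{Ad}_gJ_{\sigma_0}/\sqrt2$, what remains is
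$$\dot\zeta=-k_1\operatorname{Ad}_gH\operatorname{Ad}_g^\top\zeta+\omega_{\sigma_0}j,\qquad \dot\omega_{\sigma_0}=-h_{\sigma_0}\langle j,\zeta\rangle,\qquad\dot x=-k_1x .$$
All other coordinates are constant. By (2), $\operatorname{Ad}_gH\operatorname{Ad}_g^\top$ is diagonal, and the relevant eigenvalues of $H$ are $h_{12}=-1$ and $h_{13}=0$.

We may choose $g$ with $j=\pm J_\sigma/\sqrt2$ for any $\sigma$. Conjugation within $\Gamma$ replaces $\omega_{\sigma_0}$ by $\pm\omega_*$. Thus $\mathcal W$ contains operators that vanish on $\nu$, are diagonal outside the $(\zeta_\sigma,\omega_*)$ block, and on that block equal
$$\begin{pmatrix}k_1&1\\1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&\pm1\\0&0\end{pmatrix}.$$
The exponential of the first block is a matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $c>0$. The second block supplies all upper shears, and
$$\begin{pmatrix}1&-a/c\\0&1\end{pmatrix}\begin{pmatrix}a&b\\c&d\end{pmatrix}\begin{pmatrix}1&-d/c\\0&1\end{pmatrix}=\begin{pmatrix}0&b-ad/c\\c&0\end{pmatrix}.$$
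So $\mathcal S$ contains an invertible monomial matrix that is the identity on $\nu$ and whose permutation is the transposition of $\zeta_\sigma$ and $\omega_*$.

**Step 3: $\mathcal S$ contains the projection $\Pi$ onto $\nu$.** Let $m$ be the number of coordinates of $(\zeta,\omega,x)$. The transpositions of Step 2, together with the signed permutations in $\Gamma$, generate all permutations of these coordinates. Choose an invertible monomial $C\in\mathcal S$ that permutes them in a single $m$-cycle and is the identity on $\nu$.

Averaging $\mathcal B(I,I,I)$ over all diagonal matrices in $\Gamma$ gives a diagonal $D\in\mathcal W$. It equals $-k_1H$ on $\xi$ and zero on $w$. By (2),
$$\operatorname{tr}D=-k_1\Big(\tbinom{N-2}2-1+N\Big)<0 .$$
The operator $(Ce^{tD})^m$ is the identity on $\nu$. On $(\zeta,\omega,x)$ it is the scalar $\pm\det C\,e^{t\operatorname{tr}D}$. It therefore tends to $\Pi$ as $t\to\infty$.

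**Step 4: contraction of $\nu$.** Take $c=I$ and $u(\tau)=e^{-\tau\eta}$ on $[0,2\pi]$. Then $h(2\pi)=I$ and $\hat A=I$. Approximating $u$ by step functions shows that the mean $X$ of this control lies in $\mathcal M$. Its translation block is decoupled and reads $\dot x=-k_1x+\nu$, $\dot\nu=-x$. Hence $\Pi X\Pi=0$ and $\Pi X^2\Pi=-\Pi$. Lemmas 5.4 and 5.3 complete the proof. ∎

### 6.3 Classification

Propositions 4.2, 6.1 and 6.2 together give the main result.

**Theorem 6.3.** *Let $\mathbf G$ be* SO(N), SE(N) *or* SL(N)*, $N\ge2$, in its standard matrix form. Fix any origin and any gains $k_1,k_2>0$.*

1. *If $\mathbf G$ is* SO(2), SO(3), SO(4), SE(2) *or* SL(2)*, then along every bounded motion $(E(t),v(t))\to(I,0)$ for almost every initial condition.*
2. *Otherwise there is a smooth periodic motion with $U_1=0$, depending on the gains, that produces false lock. For a nonempty open set of initial conditions, $E(t)$ remains near the* SO(N)*-conjugacy class of $F$ and $v(t)$ remains near a nonzero constant.*

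**Remark 6.4.** Within these families a single rule describes the answer. False lock is possible exactly when the SO(N)-conjugacy class of $F$ has positive dimension and $\operatorname{tr}H_F>0$. On SO(N) this trace is $(N-1)(N-4)/2$, and on SE(N) the translations add $N$ to it. For $N=2$ the class is a point.

## 7 Example

The motions of Section 6 are fast and complicated. With light damping, a body that spins in place is enough. Write $m^\times y=m\times y$.

**Proposition 7.1.** *Let $\mathbf G=\mathrm{SE}(3)$ and $k_2=1$. Let $m$ be a unit vector and $d=\sqrt{377}/2$. The motion $A(t)=(e^{12tm^\times},-dm)$, which has $U_1=U_2=0$, produces false lock for all sufficiently small $k_1>0$.*

*Proof.* System (3) has the solution $v=(-4m^\times,0)$, $E=(R,0)$, where $R$ is the half turn about $n(t)=e^{2tm^\times}n_0$ and $n_0\perp m$. The estimated spin rate is thus $8$ instead of $12$. Along this solution $\hat A=(\hat Q,dm)$ with $\hat Q=e^{-8tm^\times}R(0)$.

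**Reduction.** In the variables $(E,\operatorname{Ad}_Av)$ the system is autonomous, because $\dot AA^{-1}$ and $\operatorname{Ad}_A\operatorname{Ad}_A^\top$ are constant. Both the system and $\mathcal L$ are invariant under conjugation by rotations about $m$. Our solution is an orbit of this circle action. It therefore gives an equilibrium of the reduced system on a transverse slice. By Lemma A.1, applied to the time-one map, it suffices to show that the reduced linearisation is Hurwitz on $\ker d\mathcal L$.

In (5), write $\xi=(\zeta^\times,x)$ and $w=((\hat Q^\top\Omega)^\times,\hat Q^\top y)$. Use the frame that rotates with $n$. The axial component of $\zeta$ is the symmetry direction, and that of $\Omega$ vanishes on $\ker d\mathcal L$. The remaining axial components obey $\dot x=y-k_1x$, $\dot y=-x$, which is Hurwitz.

Identify $m^\perp$ with $\mathbb C$, so that $n=1$ and $m^\times=i$. The transverse components obey
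$$\begin{aligned}\dot\zeta&=-2i\zeta+\Omega+k_1\operatorname{Re}\zeta,&\dot\Omega&=-10i\Omega+\operatorname{Re}\zeta+\tfrac i2dx,\\ \dot x&=-(2i+k_1)x+y+id\Omega,&\dot y&=-10iy-x.\end{aligned}$$
The factor $\frac12$ arises from $|\zeta^\times|^2=2|\zeta|^2$.

**The characteristic equation.** Put $b=1+d^2/2=385/8$ and $\chi(z)=(z+10i)(z+2i+k_1)$. Eliminating $x$, $y$ and $\Omega$ gives the characteristic equation of this real eight-dimensional system:
$$T(z)+\overline{T(\bar z)}=2,\qquad T(z)=\frac1{z+2i}\Big(k_1+\frac{\chi+1}{(z+10i)(\chi+b)}\Big).$$
Set $z=i\theta$ and $p(\theta)=(\theta+2)(\theta+10)$. Away from its poles, the equation becomes $\mathcal F(\theta)+ik_1\mathcal G(\theta)+O(k_1^2)=0$, where
$$\mathcal F(\theta)=2+\phi(\theta)+\phi(-\theta),\qquad\phi=\frac{p-1}{p(p-b)},$$
$$\mathcal G(\theta)=\psi(\theta)-\psi(-\theta),\qquad\psi=\frac1{\theta+2}\Big(1+\frac{b-1}{(p-b)^2}\Big).$$
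A simple real zero $\theta$ of $\mathcal F$ gives an eigenvalue with real part $k_1\mathcal G(\theta)/\mathcal F'(\theta)+O(k_1^2)$.

The positive poles of $\mathcal F$ are $2$, $r$, $10$ and $12+r$, where $r=\sqrt{16+b}-6\approx2.008$. Direct evaluation gives $\mathcal F(1.978)\approx0.043$, $\mathcal F(1.98)\approx-0.093$ and $\mathcal F(1.999)\approx-2.37$. Together with the behaviour at the poles, this yields the following table.

| Interval | Sign change of $\mathcal F$ | Sign of $\mathcal G$ |
|---|---|---|
| $(1.978,1.98)$ | $+$ to $-$ | positive, as $\psi(\theta)>52>\psi(-\theta)$ |
| $(1.999,2)$ | $-$ to $+$ | negative, as $\psi(\theta)<755<\psi(-\theta)$ |
| $(r,10)$ | $+$ to $-$ | positive, as $\psi(\theta)>0>\psi(-\theta)$ |
| $(10,12+r)$ | $+$ to $-$ | positive, as $\psi(\theta)>0>\psi(-\theta)$ |

These four zeros and their negatives account for all eight eigenvalues at $k_1=0$, so they are simple. At each of them $\mathcal G/\mathcal F'<0$. The system is therefore Hurwitz for small $k_1>0$. ∎

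## 8 Conclusions

We determined on which of the groups SO(N), SE(N) and SL(N) the observer of [1] converges almost globally along all bounded motions. Although the cost has no spurious local minimum, a periodic motion can trap an open set of solutions on SE(3), on SL(3) and in all sufficiently high dimensions, whatever the gains. An almost global convergence proof for such an observer therefore cannot rest only on a Lyapunov function and a negative Hessian direction. The trapping motions are special, since they admit an exact solution inside the critical set. We have not determined whether false lock occurs for generic motions, or for steady motions at moderate damping.

## Appendix

**Lemma A.1.** *Let $\Theta$ be a smooth map with a fixed point $z_*$. Let $\mathcal L$ be a smooth function with $\mathcal L\circ\Theta\le\mathcal L$ near $z_*$ and $d\mathcal L(z_*)\ne0$. Then $D\Theta(z_*)$ preserves $\ker d\mathcal L(z_*)$. If its restriction to this kernel has spectral radius less than one, then every neighbourhood of $z_*$ contains a nonempty open set that $\Theta$ maps into itself.*

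*Proof.* Choose coordinates $(\ell,y)$ centred at $z_*$, with $\ell=\mathcal L-\mathcal L(z_*)$, and write $\Theta(\ell,y)=(\ell',y')$. The function $\ell-\ell'$ is nonnegative and vanishes at the origin, so its differential vanishes there. This proves the first claim.

In a suitable norm on $y$, there are constants $\theta<1$ and $C$ such that, near the origin,
$$0\le\ell-\ell'\le C(\ell^2+|y|^2),\qquad|y'|\le\theta|y|+C|\ell| .$$
Choose $M$ with $\theta M+C<M$. On the open set $\{0<\ell<\epsilon,\ |y|<M\ell\}$ one has
$$\ell\ge\ell'\ge\big(1-C(1+M^2)\epsilon\big)\ell,\qquad |y'|\le(\theta M+C)\ell .$$
For small $\epsilon$ it follows that $0<\ell'<\epsilon$ and $|y'|<M\ell'$. ∎
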